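# HOW MANY EXPERT PAIRS IS AN UNMATCHED POOL WORTH? SHARP ASYMPTOTIC MINIMAX RISK FOR SEMI-SUPERVISED MATCHING IN A GAUSSIAN MODEL

Claude

*Autonomous unpublished manuscript*

Supervised distance based matching learns a weight vector $\beta$ from $\ell$ pairs formed by experts, then tries to refine it with a pool of unmatched units. We determine how much refinement is possible in the following model. Units have $p$ standard Gaussian covariates. Partners are correlated only along $\beta$, with known correlation $\rho\in[1/2,1)$. The pool consists of $n$ pairs whose links are hidden.

Put $\tau^2=1-\rho^2$. As $\ell/(p+\log(1/\tau))\to\infty$, the minimax squared-sine error is asymptotic to $(p-1)\tau^2/\{2\rho^2(\ell+W)\}$, uniformly in $n$, $p$ and $\rho$. Here $W$ is the Fisher information of the pool, measured in expert pairs. We evaluate $W$ with its leading constant when $\tau\to0$ and $n\tau$ tends to zero or infinity. It first grows like $n$, then like $\zeta(3/2)\sqrt{\log(n\tau)/(2\pi)}/\tau$, and levels off at $\pi^2/(6\tau^2)$. In the last two regimes the minimax risk is approached without imputing any pair. In contrast, for fixed $\rho$, self-taught learning that adds a fixed number of pairs extracts no information from the pool as $n\to\infty$.

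*Keywords and phrases:* Broken sample, Fisher information, matching, minimax lower bound, semi-supervised learning.

## 1. Introduction.

An evaluation of a public health measure, such as the reopening of schools, often compares each treated county with a control county that resembles it. Experts can judge which resemblances matter, but their time is scarce. An analyst therefore tends to have a few expert pairs and many unmatched units, and must decide whether the unmatched units can stand in for further expert work.

Zhang, Shi and Huang (2024) describe the experts by the distance
$$d_\beta(x,y)=\{\beta^T(x-y)\}^2$$
and estimate $\beta$ by an eigenvector computed from $\ell$ expert pairs. Their theorem places this estimate within $O_p(\ell^{-1/2})$ of the one computed from a larger expert-matched sample. They also propose a self-taught procedure, which repeatedly adds the closest unmatched pairs to the training set. Its benefit is assessed by simulation and appears when the initial accuracy is moderate.

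This leaves open how much *any* procedure can gain from the pool. We answer the question in a Gaussian model that is favorable to the pool, since every unit in it has a partner there.

We show that, once $\ell$ is large enough for a good initial estimate, the pool acts to first order as $W$ additional expert pairs. The lower and upper bounds agree in the leading constant, for every pool size and with growing dimension. The number $W$ depends on the pool size and on the typical discrepancy $\tau$ between partners. For small $\tau$, no pool is worth more than about $\pi^2/(6\tau^2)$ expert pairs.

In a crowded pool, this information is recovered by comparing local fluctuations in the numbers of treated and control units. We also show that selecting a fixed number of close pairs recovers none of it in the large-pool limit.

## 2. Method.

Let $p\ge2$, $\rho\in[1/2,1)$ and $\tau=\sqrt{1-\rho^2}$. A control $X$ and its treated partner $Y$ are jointly Gaussian and centered, with
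$$\operatorname{Var}X=\operatorname{Var}Y=I_p,\qquad \operatorname{Cov}(X,Y)=\rho\beta\beta^T,\qquad\|\beta\|=1. \tag{1}$$
In this model, $\beta$ maximizes the population version of the objective of Zhang, Shi and Huang.

There are $\ell+n$ independent pairs. We observe $\ell$ of them intact. The other $n$ form the *pool*, of which we see only the unordered list of controls and the unordered list of treated units. We treat $\rho$ as known. For unit vectors, $\operatorname{dist}(b,\beta)=\|bb^T-\beta\beta^T\|_2$ is the sine of their angle. The minimax risk, over possibly randomized estimators, is
$$\mathcal R(\ell,n)=\inf_{\hat\beta}\sup_\beta E\operatorname{dist}^2(\hat\beta,\beta).$$

Let $S_i,Z_i$, $i\le n$, be independent standard normals and put $T_i=\rho S_i+\tau Z_i$. Let $\mathcal G$ be generated by $S_1,\dots,S_n$ and the unordered set $\{T_1,\dots,T_n\}$. Define the *worth* of the pool by
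$$W=W(n,\rho)=\sum_{i=1}^nE\bar Z_i^2,\qquad \bar Z_i=E[Z_i\mid\mathcal G]. \tag{2}$$
Lemma A.1 shows that the pool has exactly $W$ times the Fisher information of one expert pair.

### 2.1. *Broken Samples.*

Paired data with lost links are called a broken sample (DeGroot, Feder and Goel, 1971; DeGroot and Goel, 1980). For a fixed joint law satisfying a spectral condition, Bai and Hsing (2005) bounded the second moment of the likelihood ratio against independence. The qualitative fact that the information saturates goes back to this literature.

Jiao, Wu and Xu (2025) proved that, for Gaussian pairs in fixed dimension, dependence can be detected consistently exactly when $\rho^2\to1$. Gong, Wu and Xu (2026) found thresholds for detecting and recovering a coefficient vector in shuffled regression, including regimes where the links cannot be recovered. Bi, Schmitzer and Stier (2026) estimate a joint density from many broken batches.

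Among semi-supervised studies, Nakada et al. (2023) use unpaired data by estimating the links. Balabdaoui and Chen (2026) quantify the gain from unmatched data in linear regression, where the marginal law of the response depends on the parameter. In (1), neither marginal law depends on $\beta$.

The closest technical work concerns permutation mixtures (Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024; Liang and Han, 2025). For normal means bounded by $\mu$, Liang and Han find the orders $\mu\sqrt{\log n}$ and $\mu^2$ for the logarithm of a worst-case $\chi^2$ divergence, up to constant factors. These resemble the orders in our last two regimes, although the quantities differ.

To our knowledge, earlier work gives neither the minimax risk in (1) nor the leading constant of the information as $n\to\infty$ and $\rho\to1$ together.

### 2.2. *Proposed Method.*

#### 2.2.1. *Estimating Equation Formulation.*

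We follow the classical plan of correcting a pilot estimate once. Fix a small $\delta>0$. Use $\ell_0=\lceil\delta\ell\rceil$ expert pairs to compute a unit eigenvector $b$ for the smallest eigenvalue of $\sum(X_i-Y_i)(X_i-Y_i)^T$. Put $\ell_1=\ell-\ell_0$.

Split every remaining unit into a *score* along $b$ and an orthogonal residual, so that $X=Sb+U$ and $Y=Tb+V$. Give each control a weight $\omega_i$ computed from the scores. Give each treated unit a weight $\omega'_j$ by the same rule with the arms exchanged. Form
$$G=\sum_i\omega_iU_i+\sum_j\omega_j'V_j. \tag{3}$$
A control in an expert pair receives $\omega=T-\rho S$. In a crowded pool, meaning that $n\tau$ is large, we use
$$\omega_i=\sum_jh(S_i,T_j)-\sum_{j\ne i}\tilde h(S_i,S_j),\qquad \tilde h(s,s')=E\,h(s,\rho s'+\tau Z), \tag{4}$$
where $Z\sim N(0,1)$ and the sums run over the pool. The kernel $h$ has bandwidth of order $\tau$ and is specified in Lemma A.6. This weight compares the treated scores near $S_i$ with those predicted from the other controls, and it needs no links. For sparse pools we use a local posterior mean, specified in Lemma A.7.

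#### 2.2.2. *Estimating Equation Solution.*

Let $E_r$ denote expectation when the score pairs of the pool are standard bivariate normal with correlation $r$. Indexing the pool by its hidden pairs, define
$$Q=\sum_{i=1}^n\omega_i\,\frac{T_i-rS_i}{1-r^2},\qquad A(r)=E_rQ.$$
Although $Q$ is unobserved, $A$ is a known function. If $\beta\propto b+x$ with $x\perp b$, the scores have correlation $r_x=\rho/(1+\|x\|^2)$. We will see that $G$ then has mean
$$\Gamma(x)=2r_x\{\ell_1+A(r_x)\}\,x.$$
Our estimator is
$$\hat x=\mathop{\arg\min}_{x\perp b,\ \|x\|\le\delta\tau}\|G-\Gamma(x)\|,\qquad \hat\beta=\frac{b+\hat x}{\|b+\hat x\|}. \tag{5}$$
Since $\Gamma$ is radial, the minimization is one-dimensional.

### 2.3. *Asymptotic Property of $\hat\beta$.*

**THEOREM 2.1.** *Assume model (1), with $p\ge2$ and known $\rho\in[1/2,1)$. For all $\ell,n\ge0$,*
$$\mathcal R(\ell,n)\ge\frac{(p-1)\tau^2}{2\rho^2(\ell+W)+2p\tau^2}. \tag{6}$$
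*For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that whenever $\ell\ge C_\varepsilon\{p+\log(1/\tau)\}$, an estimator of the form (5) satisfies*
$$\sup_\beta E\operatorname{dist}^2(\hat\beta,\beta)\le(1+\varepsilon)\frac{(p-1)\tau^2}{2\rho^2(\ell+W)}. \tag{7}$$

To evaluate $W$, define
$$\kappa(u)=\frac1{2\pi}\int_{\mathbb R}\frac{\xi^2+u^2/4}{e^{\xi^2+u^2/4}-1}\,d\xi,\qquad \Psi(y)=\int_{-y}^y\kappa(u)\,du.$$
The function $\kappa$ is continuous and positive, with $\kappa(0)=\zeta(3/2)/(4\sqrt\pi)$. Polar coordinates give $\Psi(\infty)=\int_0^\infty x(e^x-1)^{-1}dx=\pi^2/6$.

**THEOREM 2.2.** *Let $n\ge1$ and $\rho\in[1/2,1)$.*

*(a) $W\le\min(n,C\tau^{-2})$ for an absolute constant $C$.*

*(b) If $n\tau$ is bounded, then $W\asymp n$. If $n\tau\to0$, then $W\sim n$.*

*(c) If $\tau\to0$ and $n\tau\to\infty$, then*
$$W\sim\tau^{-2}\,\Psi\Big(\tau\sqrt{2\log(n\tau)}\Big).$$

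*Consequently $\sup_nW(n,\rho)\sim\pi^2/(6\tau^2)$ as $\tau\to0$.*

Both proofs are in the Appendix.

### 2.4. *The Self-taught Learning Framework.*

A *selection procedure with budget $k$* sees the expert pairs and the two unordered lists. It retains at most $k$ units from each list and returns an estimate. We require that deleting an unretained unit changes neither the retained units nor the estimate. This is the stability condition used in sample compression (Bousquet et al., 2020).

The self-taught procedure of Zhang, Shi and Huang has this property when ties are broken by a fixed rule. Deleting an unretained unit can only remove or lengthen candidate pairs that were not chosen. Its budget is the maximum number of rounds times the number of pairs added per round.

**THEOREM 2.3.** *Fix $\rho\in[1/2,1)$ and $k$. There is a sequence $\varepsilon_n\to0$, depending only on $\rho$ and $k$, with the following property. In model (1), replacing the pool by $2n$ independent $N(0,I_p)$ vectors changes the law of the estimate of any selection procedure with budget $k$ by at most $\varepsilon_n$ in total variation. In particular, the worst-case risk of the procedure is at least $\mathcal R(\ell,0)-\varepsilon_n$.*

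The proof is in the Appendix. Oymak and Gulcu (2020) found a different failure of self-training, in classification without a margin.

## 3. Results.

When $\ell/(p+\log(1/\tau))\to\infty$, Theorem 2.1 gives
$$\frac{\mathcal R(\ell,n)}{\mathcal R(\ell,0)}\sim\frac{\ell}{\ell+W}.$$
The table lists the values of $W$ that follow from Theorem 2.2 as $\tau\to0$.

| Size of the pool | Worth in expert pairs, to first order |
|---|---|
| $n\tau\to0$ | $n$ |
| $n\tau\to\infty$ and $\tau^2\log(n\tau)\to0$ | $\dfrac{\zeta(3/2)}{\sqrt{2\pi}}\,\dfrac{\sqrt{\log(n\tau)}}{\tau}$ |
| $\tau^2\log(n\tau)\to\infty$ | $\dfrac{\pi^2}{6\tau^2}$ |

A sparse pool is asymptotically as useful as if the experts had matched it. In the middle regime, doubling the worth requires raising $n\tau$ to the fourth power.

If $p+\log(1/\tau)\ll\ell\ll\tau^{-2}$, a large enough pool reduces the risk by an unbounded factor. If instead $\ell\gg p+\tau^{-2}$, no pool and no algorithm gives a first-order gain. Within model (1), this confirms for all procedures the observation of Zhang, Shi and Huang that little is gained once the initial estimate is very accurate.

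The lower bound (6) remains valid if $\rho$ or the covariances are unknown. It also remains valid if pool units are deleted at random or independent $N(0,I_p)$ units are added, since an analyst could simulate these changes.

The upper bound needs the stated model and enough expert pairs for the pilot. When $n\tau$ tends to a positive constant, Theorem 2.1 is still sharp, but we give no closed form for $W$. Theorem 2.3 concerns fixed budgets and does not cover running self-training until the pool is exhausted.

## Appendix.

Throughout, $\varphi$ is the standard normal density, $\varphi_\theta(t)=\varphi(t-\theta)$, and $\operatorname{Var}_\theta B$ is the variance of a function $B$ under $\varphi_\theta$.

### A.1. *The lower bound.*

The density of one pair relative to $N(0,I_{2p})$ is $K(\beta^Tx,\beta^Ty)$, where
$$K(s,t)=\frac{\varphi((t-\rho s)/\tau)}{\tau\varphi(t)}=K(t,s).$$

**LEMMA A.1.** *The Fisher information of the data on the sphere is $\mathcal I\,(I_p-\beta\beta^T)$, with $\mathcal I=2\rho^2(\ell+W)/\tau^2$.*

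PROOF. Write $X=S\beta+U$ and $Y=T\beta+V$ with $U,V\perp\beta$. Put $Z=(T-\rho S)/\tau$ and $Z'=(S-\rho T)/\tau$. The spherical gradient of the log-likelihood of one pair is $(\rho/\tau)(ZU+Z'V)$. Its covariance is $2\rho^2\tau^{-2}(I_p-\beta\beta^T)$.

List the treated pool units in uniformly random order. The likelihood is then a finite mixture over pairings, so its log-gradient is the conditional expectation of the complete-data log-gradient. The listed residuals are independent $N(0,I_p-\beta\beta^T)$ vectors, independent of the scores and the pairing. The controls therefore contribute $(\rho/\tau)\sum_i\bar Z_iU_i$, which has covariance $\rho^2\tau^{-2}W(I_p-\beta\beta^T)$. By symmetry, the treated units contribute an uncorrelated term with the same covariance. □

PROOF OF (6). We use the van Trees argument on the sphere (see Jupp, 2010). Give $\beta$ the uniform prior. Let $c=\hat\beta^T\beta$, and let $R=E(1-c^2)$ be the average risk of $\hat\beta$.

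For fixed data, the tangent field $v(\beta)=c(\hat\beta-c\beta)$ has divergence $1-pc^2$ and satisfies $\|v\|^2\le1-c^2$. If $f_\beta$ is the likelihood, integration by parts gives
$$E[v^T\nabla\log f_\beta]=pEc^2-1=p-1-pR.$$
By the Cauchy–Schwarz inequality, $(p-1-pR)^2\le R(p-1)\mathcal I$. Dropping $p^2R^2$ from the left side gives $R\ge(p-1)/(\mathcal I+2p)$. □

### A.2. *Exchanging coordinates.*

Let $t_j\sim\varphi_{\theta_j}$, $j\le n$, be independent. Let $F$ be a symmetric function of them with $EF^2\le1$. For a function $\nu$ with $\int\nu=0$, put
$$\|\nu\|_\theta^2=\int\frac{\nu^2}{\varphi_\theta},\qquad \Lambda_j(\nu)=E\Big[F\,\frac{\nu}{\varphi_{\theta_j}}(t_j)\Big].$$

**LEMMA A.2.** *(a) If $0<\|\nu\|_{\theta_1}<\infty$, then*
$$\Lambda_1(\nu)^2\sum_{j=1}^ne^{-(\theta_j-\theta_1)^2}\|\nu\|_{\theta_j}^{-2}\le1.$$
*(b) If $M\ge4$ of the means, including $\theta_1$ and $\theta_j$, lie in $[-L,L]$, then*
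$$|\Lambda_1(\nu)-\Lambda_j(\nu)|\le\frac{C_L}{M}\sup_{|\theta|\le L}\|\nu\|_\theta.$$

PROOF. (a) For each $j$ with $\|\nu\|_{\theta_j}<\infty$, let
$$\psi_j=\frac{\varphi_{\theta_j}}{\varphi_{\theta_1}}(t_1)\,\frac{\nu}{\varphi_{\theta_j}}(t_j).$$
Exchanging the integration variables $t_1$ and $t_j$ shows that $E[F\psi_j]=\Lambda_1(\nu)$. For $j\ne1$, the function $\psi_j$ has mean zero in $t_j$, and no other $\psi_i$ involves $t_j$. The $\psi_j$ are therefore orthogonal. Also $E\psi_j^2=e^{(\theta_j-\theta_1)^2}\|\nu\|_{\theta_j}^2$. Bessel's inequality gives the claim.

(b) We may assume $j\neq1$. Let $\nu'=\varphi_{\theta_j}-\varphi_{\theta_1}$. By the symmetry of $F$,
$$\Lambda_1(\nu)-\Lambda_j(\nu)=\int F\,\nu(t_1)\nu'(t_j)\prod_{i\ne1,j}\varphi_{\theta_i}(t_i)\,dt.$$
Take $k<l$ outside $\{1,j\}$ with means in $[-L,L]$. Exchange $t_1$ with $t_k$, and $t_j$ with $t_l$. The integral becomes $E[F\psi_{kl}]$, where
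$$\psi_{kl}=\frac{\varphi_{\theta_k}}{\varphi_{\theta_1}}(t_1)\,\frac{\varphi_{\theta_l}}{\varphi_{\theta_j}}(t_j)\,\frac{\nu}{\varphi_{\theta_k}}(t_k)\,\frac{\nu'}{\varphi_{\theta_l}}(t_l).$$
The last two factors have mean zero, so these $\binom{M-2}2$ functions are orthogonal. Their norms are at most $C_L\sup_{|\theta|\le L}\|\nu\|_\theta$. Apply Bessel's inequality again. □

### A.3. *The worth of the pool.*

Write $W=\int w(s)\,ds$, where $w(s)=n\varphi(s)E[\bar Z_1^2\mid S_1=s]$. Given $S_1=s$, use the local coordinates
$$\theta_j=\frac{\rho(S_j-s)}\tau,\qquad t_j=\frac{T_j-\rho s}\tau=\theta_j+Z_j,\qquad m=\frac{(n-1)\tau\varphi(s)}\rho.$$
Then $\theta_1=0$. The other $\theta_j$ are independent and identically distributed, with total intensity
$$m\exp\{-\tau s\theta/\rho-\tau^2\theta^2/(2\rho^2)\}. \tag{8}$$

Condition on $S=(S_1,\dots,S_n)$. Apply Lemma A.2(a) to $\nu(t)=t\varphi(t)$, with $F$ equal to $\bar Z_1$ divided by its conditional $L^2$ norm. Since $\|\nu\|_\theta^2=(1+\theta^2)e^{\theta^2}$, we get
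$$E[\bar Z_1^2\mid S]\le 5e^8/N,\qquad N=\#\{j:|S_j-s|\le2\tau\}. \tag{9}$$
Here $N-1$ is binomial with $n-1$ trials and success probability
$$q\ge\int_\tau^{2\tau}\varphi(|s|-y)\,dy\ge\tau\varphi(s)e^{\tau|s|-2}.$$
Summing the binomial series gives $EN^{-1}\le(nq)^{-1}$ and $EN^{-2}\le2E\{N(N+1)\}^{-1}\le2(nq)^{-2}$. Hence $m/N$ is bounded in $L^2$, and
$$w(s)\le\min\{n\varphi(s),\ C\tau^{-1}e^{-\tau|s|}\}. \tag{10}$$

For a bound in the other direction, define
$$\mathcal D(B)=\int tB(t)\varphi(t)\,dt,\qquad \mathcal E_u(B)=\int(\operatorname{Var}_\theta B)\,e^{-u\theta}d\theta.$$
If $B\in C_c^\infty$, then $\operatorname{Var}_\theta B$ has Gaussian decay in $\theta$, so $\mathcal E_u(B)$ is finite and continuous in $u$. The statistic $\sum_j\{B(t_j)-\int B\varphi_{\theta_j}\}$ is $\mathcal G$-measurable and has covariance $\mathcal D(B)$ with $Z_1$. By (8) and the Cauchy–Schwarz inequality,
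$$E[\bar Z_1^2\mid S_1=s]\ge\frac{\mathcal D(B)^2}{\operatorname{Var}_0B+m\,\mathcal E_{\tau s/\rho}(B)}. \tag{11}$$

**LEMMA A.3.** *If $\mathcal E_u(B)<\infty$, then $\mathcal D(B)^2\le\kappa(u)\mathcal E_u(B)$. The constant $\kappa(u)$ is best possible, even among $B\in C_c^\infty$.*

PROOF. Finiteness puts $B$ in $L^2(\varphi_\theta)$ for almost every $\theta$, and hence for every $\theta$ by Hölder's inequality. Let $g(\theta)=\frac d{d\theta}\int B\varphi_\theta$, so that $g(0)=\mathcal D(B)$. The Hermite expansion of $B$ about $\theta$ gives
$$\operatorname{Var}_\theta B=\sum_{j\ge0}\frac{g^{(j)}(\theta)^2}{(j+1)!}.$$
Put $f=e^{-u\theta/2}g$. Then $e^{-u\theta/2}g^{(j)}=(\partial+u/2)^jf$, so $f$ and all its derivatives lie in $L^2$. With $x=\xi^2+u^2/4$, Plancherel's theorem and Fourier inversion give
$$\mathcal E_u(B)=\frac1{2\pi}\int\frac{e^x-1}{x}|\hat f(\xi)|^2d\xi,\qquad \mathcal D(B)=\frac1{2\pi}\int\hat f(\xi)\,d\xi.$$
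The inequality follows from Cauchy–Schwarz.

For $B\in C_c^\infty$ and $z=u/2+i\xi$, we have $\hat f(\xi)=ze^{z^2/2}\int B(t)e^{-zt}dt$. Thus $\sqrt{(e^x-1)/x}\,\hat f$ is the Fourier transform of the arbitrary test function $Be^{-ut/2}$, times a multiplier. The multiplier has squared modulus $(e^x-1)e^{u^2/4-\xi^2}$, which is bounded and almost everywhere positive. Such products are dense among the $L^2$ functions with Hermitian symmetry. They therefore approximate $\sqrt{x/(e^x-1)}$, which is the case of equality. □

**LEMMA A.4.** *If $\tau\to0$, $n\tau\varphi(s)\to\infty$ and $\tau s\to u\in\mathbb R$, then $\tau w(s)\to\kappa(u)$.*

PROOF. We must show that $mE[\bar Z_1^2\mid S_1=s]\to\kappa(u)$. The lower limit follows from (11) and Lemma A.3.

For the upper limit, (8) and Chebyshev's inequality show that $m^{-1}\sum_j\delta_{\theta_j}$ converges vaguely to $e^{-u\theta}d\theta$, in probability. By (9), the variables $mE[\bar Z_1^2\mid S]$ are uniformly integrable. Passing to almost surely convergent subsequences, it suffices to prove $\limsup mE\bar Z_1^2\le\kappa(u)$ for deterministic means with this vague limit. We pass to a subsequence realizing the upper limit.

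Let $F=\bar Z_1/(E\bar Z_1^2)^{1/2}$ and $\gamma(t)=e^{-|t|}\varphi(t)$. Define $B_m(t)=\sqrt m\,E[F\mid t_1=t]-c_m$, with $c_m$ chosen so that $\int B_m\gamma=0$. Then $\sqrt m\,\Lambda_1(\nu)=\int B_m\nu$ whenever $\int\nu=0$.

The number of means in $[-1,1]$ is of order $m$, and $\varphi_\theta\ge e^{-1/2}\gamma$ for $|\theta|\le1$. Lemma A.2(a), applied to $\nu=B_m\gamma$, therefore shows that $B_m$ is bounded in $L^2(\gamma)$. Let $B$ be a weak limit along a further subsequence. Then
$$mE\bar Z_1^2=\mathcal D(B_m)^2\to\mathcal D(B)^2.$$
By Lemma A.3, it remains to show that $\mathcal E_u(B)\le1$.

Take a continuous $f(\theta,t)$ with compact support, and put $\nu_\theta=\{f(\theta,\cdot)-\int f(\theta,\cdot)\varphi_\theta\}\varphi_\theta$. Independence and Cauchy–Schwarz give
$$m^{-1/2}\sum_j\Lambda_j(\nu_{\theta_j})\le\Big\{m^{-1}\sum_jEf(\theta_j,t_j)^2\Big\}^{1/2}.$$
Only $O(m)$ terms are nonzero. By Lemma A.2(b), the left side equals $m^{-1}\sum_j\int B_m\nu_{\theta_j}+O(m^{-1/2})$.

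The map $\theta\mapsto\nu_\theta/\gamma$ is continuous into $L^2(\gamma)$ and has compact support. Hence $\int B_m\nu_\theta\to\int B\nu_\theta$ uniformly in $\theta$. In the limit,
$$\iint\Big\{B(t)-\int B\varphi_\theta\Big\}f(\theta,t)\,\varphi_\theta(t)e^{-u\theta}dt\,d\theta\le\Big\{\iint f^2\,\varphi_\theta(t)e^{-u\theta}dt\,d\theta\Big\}^{1/2}.$$
Since $f$ is arbitrary, $\mathcal E_u(B)\le1$. □

PROOF OF THEOREM 2.2. Part (a) follows by integrating (10).

If $n\tau$ is bounded, so is $m$. Then (11) on $|s|\le1$ gives $W\ge cn$. If $n\tau\to0$, then $m\to0$. The ratio $\mathcal D(B)^2/\operatorname{Var}_0B$ approaches $1$ as $B$ approaches the identity function in $L^2(\varphi)$. Fatou's lemma completes (b).

For (c), put
$$s_*=\sqrt{2\log(n\tau)},\qquad W_*=\tau^{-2}\Psi(\tau s_*)\asymp\tau^{-1}\min(s_*,\tau^{-1}).$$
Fix $a\in(0,1/2)$ and define
$$s_a=\min\{(1-a)s_*,\ (a\tau)^{-1}\},\qquad I_a=[-s_a,s_a],\qquad W_a=\tau^{-2}\Psi(\tau s_a).$$
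On $I_a$ we have $\tau|s|\le1/a$ and $n\tau\varphi(s)\ge(n\tau)^a/\sqrt{2\pi}\to\infty$. By Lemma A.4 and compactness, $\tau w(s)/\kappa(\tau s)\to1$ uniformly on $I_a$. Hence $\int_{I_a}w\sim W_a$.

Next,
$$\tau^{-1}\int_{s_a}^{s_*}e^{-\tau s}ds\le CaW_*$$
with $C$ absolute. Indeed, if $s_a=(1-a)s_*$, the left side is at most $a\tau^{-1}s_*e^{-\tau s_*/2}$. Otherwise $s_*\ge\tau^{-1}$, and it is at most $\tau^{-2}e^{-1/a}$.

Since $\kappa(u)\le Ce^{-|u|}$, it follows that
$$(1-Ca)W_*\le W_a\le W_*. \tag{12}$$
By (10), the range $s_a<|s|\le s_*$ contributes at most $CaW_*$ to $W$. The range $|s|>s_*$ contributes at most $ne^{-s_*^2/2}=\tau^{-1}=o(W_*)$. Letting $a\to0$ proves (c).

The final assertion follows from (c), together with $W\le n=O(\tau^{-1})$ along sequences with $n\tau$ bounded. □

### A.4. *The upper bound.*

We first state what the weights must satisfy, and then construct them.

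**LEMMA A.5.** *Let $0<\eta\le1/10$ and $C_0\ge1$. Suppose that, for all $r\in[\rho-\tau^2/4,\rho]$, the pool weights satisfy*

*(i) $\ell+A(\rho)\ge(1-\eta)(\ell+W)$;*

*(ii) $\tau^{-2}E_r\sum_{i\le n}\omega_i^2\le\{1+\eta+C_0(\rho-r)/\tau^2\}W$;*

*(iii) $E_r\{Q-A(r)\}^2+\tau^2|A'(r)|\le C_0W$.*

*Then there are $\delta$ and $C_1$, depending only on $\eta$ and $C_0$, such that (5) satisfies (7) with $\varepsilon=6\eta$ whenever $\ell\ge C_1\{p+\log(1/\tau)\}$.*

PROOF. *The pilot.* We have $(X-Y)/\sqrt2\sim N(0,I_p-\rho\beta\beta^T)$. In a basis beginning with $\beta$, the second-moment matrix of $\ell_0$ such vectors has the following blocks:

- a corner entry $\alpha=(1-\rho)\chi^2_{\ell_0}/\ell_0$;
- an off-diagonal column $v$ with $\|v\|^2=\alpha\chi^2_{p-1}/\ell_0$;
- a normalized Wishart block $H$.

The least singular value of a standard Gaussian $\ell_0\times(p-1)$ matrix is below $\sqrt{\ell_0}-\sqrt{p-1}-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Combining this with chi-squared tail bounds, for $\ell\ge C_\delta p$ we have
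$$\alpha\le0.6,\qquad H\succeq0.8I,\qquad \|v\|\le\delta\tau/10,$$
except with probability at most $3e^{-c_\delta\ell}$.

The smallest eigenvalue $\lambda$ is at most $\alpha$, and its eigenvector satisfies $(H-\lambda I)b_\perp=-vb_1$. On the above event, $\operatorname{dist}(b,\beta)\le5\|v\|\le\delta\tau/2$. Hence $\beta\propto b+x$ for some $x\perp b$ with $\|x\|\le\delta\tau$.

*Moments of $G$.* Condition on such a pilot. The score correlation $r=r_x$ satisfies $0\le\rho-r\le\delta^2\tau^2$. From (1),
$$\operatorname{Cov}(U,S)=\operatorname{Cov}(V,T)=0,\qquad \operatorname{Cov}(U,T)=\operatorname{Cov}(V,S)=rx.$$
Thus $E[U\mid S,T]=rx\,(T-rS)/(1-r^2)$, and symmetrically for $V$. The covariance of $(U,V)$ has norm at most $1+\delta^2$, and so does its conditional covariance.

For an expert pair, $\omega(T-rS)/(1-r^2)$ has mean $1$ and bounded variance. Also $E\omega^2=\tau^2+2\rho(\rho-r)$. It follows that $EG=\Gamma(x)$.

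Now decompose the variance of $G$ by conditioning on all scores and their pairing. By (iii), the conditional mean contributes at most $C\delta^2\tau^2(\ell+W)$, where $C$ depends only on $C_0$. The remainder contributes at most $(1+\delta^2)(p-1)$ times the expected sum of all squared weights. By (ii),
$$E\|G-\Gamma(x)\|^2\le2(1+\eta+C\delta^2)(p-1)\tau^2(\ell+W). \tag{13}$$

*Inversion.* Write $\Gamma(x)=g(\|x\|)x$. By (i),
$$g(0)\ge2\rho(1-\eta-2\delta)(\ell+W).$$
By (iii), $|g'(t)|\le Ctg(0)/\tau^2$ for $t\le\delta\tau$. On the ball $\|x\|\le\delta\tau$, the Jacobian of $\Gamma$ is therefore within $C\delta^2g(0)$ of $g(0)I$.

For small $\delta$, the image of this ball is a ball, and $\Gamma(\hat x)$ is the projection of $G$ onto it. Consequently
$$\operatorname{dist}(\hat\beta,\beta)\le\|\hat x-x\|\le\frac{\|G-\Gamma(x)\|}{(1-C\delta^2)g(0)}.$$
With $\delta$ small enough, (13) gives (7) conditionally, with $\varepsilon=5\eta$.

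Finally, Theorem 2.2(a) shows that the fraction in (7) is at least $c\tau^4/\ell$. For large $C_1$, the failure probability $3e^{-c_\delta\ell}$ is at most $\eta$ times this fraction. □

**LEMMA A.6.** *Suppose $\tau\to0$ and $n\tau\to\infty$. For each $\eta>0$ there are a constant $C_0$ and weights of the form (4) that eventually satisfy (i)–(iii).*

PROOF. Fix a small $a$, and let $I_a$ and $W_a$ be as in the proof of Theorem 2.2. Lemma A.3, continuity and compactness provide a step function $u\mapsto B_u$ on $|u|\le1/a$, with finitely many values in $C_c^\infty$, such that
$$\mathcal D(B_u)\ge(1-a)\kappa(u),\qquad \mathcal E_u(B_u)\le(1+a)\kappa(u).$$
Set
$$h(s,t)=\frac{\mathbf 1\{s\in I_a\}}{n\varphi(s)}\,B_{\tau s}\Big(\frac{t-\rho s}\tau\Big).$$
Note that $|I_a|/\tau\le C_aW$.

Write $\omega_i=h(S_i,T_i)+\sum_{j\ne i}d_{ij}$, where $d_{ij}=h(S_i,T_j)-\tilde h(S_i,S_j)$. Both $T_j$ and $\rho S_j+\tau Z$ are standard normal. Hence $d_{ij}$ has mean zero given pair $i$, for every $r$. Gaussian integration by parts now gives
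$$A(r)=\frac1\tau\int_{I_a}E\,B'_{\tau s}\Big(\frac{(r-\rho)s+\sqrt{1-r^2}\,Z}\tau\Big)ds.$$
Therefore $A(\rho)\ge(1-a)W_a$. Differentiating, and using $|s|\le(a\tau)^{-1}$, gives $|A'(r)|\le C_aW/\tau^2$.

Given pair $i$, the $d_{ij}$ are independent. Thus
$$E_r\sum_i\omega_i^2=nE_rh(S_1,T_1)^2+n(n-1)E_rd_{12}^2.$$
For the first term,
$$nE\sup_th(S_1,t)^2\le C_a\int_{I_a}\frac{ds}{n\varphi(s)}=o(\tau^2W). \tag{14}$$
For the second term at $r=\rho$, the intensity (8) gives
$$n(n-1)E_\rho d_{12}^2\le\frac\tau\rho\int_{I_a}\mathcal E_{\tau s/\rho}(B_{\tau s})\,ds\le(1+a+o(1))\tau^2W_a.$$

To pass from $\rho$ to $r$, let $f_j$ be the coefficients of $h(s,\cdot)$ in the orthonormal Hermite basis. Then
$$E_r[d_{12}^2\mid S_1=s]=\sum_jf_j^2\{1-\rho^{2j}+2\rho^j(\rho^j-r^j)\}.$$
We have $\rho^j-r^j\le j\rho^{j-1}(\rho-r)$ and $1-\rho^{2j}\ge j\tau^2\rho^{2j-2}$. Hence
$$E_rd_{12}^2\le\{1+2(\rho-r)/\tau^2\}E_\rho d_{12}^2.$$
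By (12) and $W\sim W_*$, conditions (i) and (ii) hold eventually if $a$ is small enough.

For the variance, let $e_i=(T_i-rS_i)/(1-r^2)$. This variable is independent of $S_i$ and has variance at most $\tau^{-2}$. We have
$$Q=\sum_ie_ih(S_i,T_i)+\sum_{i\ne j}e_id_{ij}.$$
By (14), the first sum has variance $o(W)$. Each $e_id_{ij}$ has mean zero given either of its two pairs. The second sum therefore has variance at most $2n(n-1)\tau^{-2}E_rd_{12}^2=O(W)$. This completes (iii). □

**LEMMA A.7.** *Suppose $\tau\to0$, $n\ge1$ and $n\tau\le c$ for a fixed $c$. For each $\eta>0$ there are a constant $C_0$ and weights that eventually satisfy (i)–(iii).*

PROOF. We first approximate $\bar Z_1$, at $r=\rho$, by a bounded function of nearby scores.

Fix $L\ge1$ and put $J=\lceil Le^{2cL}\rceil$. On each side of $S_1$, lay out $J$ consecutive open cells of length $2L\tau$. Find the nearest cell on each side that contains no control score, and let $I$ be the interval between their midpoints. Let $\Omega$ be the event that both cells exist and that every pair has both or neither of its scores in $I$.

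Given $S_1$, and for small $\tau$, each cell is empty with probability at least $e^{-2cL}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some side has no empty cell with probability at most $2/L$.

Let $\Delta_j=(T_j-S_j)/\tau$, a centered normal variable with variance at most $2$. A pair split by an endpoint of $I$ has $|\Delta_j|\ge L$, and its midpoint is within $(2LJ+|\Delta_j|/2)\tau$ of $S_1$. For $j\ne1$, this midpoint is independent of $(\Delta_j,S_1)$ and has density at most $1$. Hence
$$P(\Omega^c)\le2/L+P(|\Delta_1|\ge L)+cE\big[(4LJ+|\Delta_1|)\mathbf 1\{|\Delta_1|\ge L\}\big].$$
The right side tends to zero as $L\to\infty$, uniformly in $\tau$.

Given $\mathcal G$, a pairing has probability proportional to the product of its factors $K$. Given $\Omega$ as well, this product factorizes over $I$ and its complement. Put $Z^*=E[Z_1\mid\mathcal G,\mathbf 1_\Omega]$. On $\Omega$, it equals the posterior mean $f$ of $Z_1$ computed by pairing only the scores in $I$.

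Set $f=0$ when $I$ is undefined or holds unequal numbers from the two arms. Let $f_1$ be $f$ clipped to $[-M,M]$. It is $\mathcal G$-measurable and depends only on scores within $2LJ\tau$ of $S_1$. Since $E(Z^*)^4\le3$,
$$\|\bar Z_1-f_1\|_{L^2}\le\|Z^*-f_1\|_{L^2}\le\sqrt3/M+2MP(\Omega^c)^{1/2}.$$
Choose $M$, and then $L$, to make this as small as desired.

Define $f_i$ in the same way for each control, and put $\omega_i=\tau f_i$. Then $A(\rho)=nE[f_1\bar Z_1]$ and $\tau^{-2}E_\rho\sum\omega_i^2=nEf_1^2$. Since $W=nE\bar Z_1^2\asymp n$, we obtain (i), and (ii) at $r=\rho$.

For the remaining bounds, let $\Phi$ be any of $\sum f_i^2$, $\sum f_i\Delta_i$ and $\sum f_iS_i$. Let $\Phi^{(j)}$ be its value after pair $j$ is resampled. Resampling affects term $j$, and those terms $i$ for which $S_i$ is within $2LJ\tau$ of one of the four old and new scores. Given these four scores, the other pairs are independent, and each satisfies
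$$E_r\big[(1+|\Delta_i|+|S_i|)^2\mathbf 1\{S_i\text{ is this close}\}\big]\le C\tau.$$
This holds because $E_r[\Delta_i^2\mid S_i]\le C(1+S_i^2)$ and $(1+s^2)\varphi(s)$ is bounded. Consequently
$$E_r(\Phi-\Phi^{(j)})^2\le C(1+n\tau)^2\le C'.$$
The inequality of Efron and Stein (1981), $\operatorname{Var}\Phi\le\frac12\sum_jE(\Phi-\Phi^{(j)})^2$, gives $\operatorname{Var}\Phi\le Cn$.

Let $\sigma_j$ be the derivative in $r$ of the log-density of pair $j$. It has mean zero and variance $(1+r^2)/(1-r^2)^2\le2\tau^{-4}$. Therefore
$$\Big|\frac d{dr}E_r\Phi\Big|=\Big|\sum_jE_r[(\Phi-\Phi^{(j)})\sigma_j]\Big|\le Cn/\tau^2.$$
This extends (ii) to all $r$ in the range. Condition (iii) follows from these bounds, from $E_r|\Phi|\le Cn$, and from the identity
$$Q=\frac{\tau^2}{1-r^2}\sum_if_i\Delta_i+\frac{\tau}{1+r}\sum_if_iS_i.\qquad\square$$

PROOF OF (7). Suppose the claim fails for some $\varepsilon$. Then it fails along a sequence with $\ell/\{p+\log(1/\tau)\}\to\infty$. Take $\eta=\min(\varepsilon/6,1/10)$. After passing to a subsequence, one of three cases holds.

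- If $n=0$ or $\tau$ is bounded away from zero, then $W=o(\ell)$. Zero pool weights eventually satisfy (i)–(iii).
- If $\tau\to0$ and $n\tau\to\infty$, Lemma A.6 supplies the weights.
- If $\tau\to0$, $n\ge1$ and $n\tau$ is bounded, Lemma A.7 supplies them.

In each case Lemma A.5 gives a contradiction. □

### A.5. *Selection procedures.*

PROOF OF THEOREM 2.3. Condition on the expert pairs, and let $\Phi\in[0,1]$ be a function of the estimate. Let $E^{(j)}$ denote expectation when the first $j$ pool pairs are *unlinked*, that is, replaced by independent standard Gaussian vectors. Put $d_j=|E^{(j-1)}\Phi-E^{(j)}\Phi|$. We show that $\sum_{j\le n}d_j\to0$, with bounds that depend only on $\rho$ and $k$.

*A summable bound.* Let $(x,y)$ be pair $j$, and let $\mathcal A$ be the rest of the pool. Under independence, $K-1$ has mean zero in each argument. Hence $d_j=|E^{(j)}[(K(\beta^Tx,\beta^Ty)-1)D]|$, where
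$$D=\Phi(\mathcal A+x+y)-\Phi(\mathcal A+x)-\Phi(\mathcal A+y)+\Phi(\mathcal A).$$
By stability, $D\ne0$ requires one of three events:

- both $x$ and $y$ are retained from the full pool;
- $x$ is retained from the full pool, and $y$ is retained once $x$ is deleted;
- $y$ is retained from the full pool, and $x$ is retained once $y$ is deleted.

Given the two lists and the sets of unlinked units, $x$ and $y$ are independent and uniform among $j$ units each. Each event thus has probability at most $k^2/j^2$.

A Gaussian integral shows that $K\in L^q$ under independence whenever $1\le q<1+1/\rho$. Choose such a $q>2$. Since $|D|\le2$, Hölder's inequality gives
$$d_j\le C_\rho(k/j)^{2-2/q},$$
which is summable in $j$.

*Each term vanishes.* Represent an unlinked treated score as $\rho S_i^\circ+\tau Z_i$, with $S_i^\circ$ a new independent standard normal. Condition on the controls and on all the $S_i^\circ$, and average over the treated residuals. Then $\Phi$ becomes a symmetric function, bounded by $1$, of the independent normal variables $T_i/\tau$.

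Unlinking pair $j$ changes one of their means from $\theta=\rho S_j/\tau$ to $\theta'=\rho S_j^\circ/\tau$. Apply Lemma A.2(a) to that coordinate, with $\nu=\varphi_{\theta'}-\varphi_\theta$. The conditional expectation of $\Phi$ changes by at most
$$\min\big\{1,\ C(\theta,\theta')\,\#\{i>j:|\rho S_i/\tau|\le1\}^{-1/2}\big\}.$$
For fixed $j$, this tends to zero almost surely as $n\to\infty$, so $d_j\to0$. Dominated convergence in $j$ proves the total variation bound.

A procedure run on a simulated independent pool is a randomized estimator based on the expert pairs alone. Its worst-case risk is at least $\mathcal R(\ell,0)$. Since the loss lies in $[0,1]$, the last assertion follows. □
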